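# Centroid methods for bilevel split equilibrium problems: convergence rates from the metric entropy of the domain

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ceng, Ghosh, Rehman and Tan proved strong convergence, without a rate, of an extragradient method for the monotone bilevel split equilibrium problem on a closed convex subset $C$ of a Hilbert space. We construct a centroid method that converges strongly under weaker hypotheses and whose speed is governed by the size of $C$. Suppose that the upper-level bifunction satisfies a one-sided Lipschitz bound, that a variational source condition of order $\gamma\in(0,1]$ holds, and that the bounded parts of $C$ have metric entropy $O(t^{-q})$. Then the squared error after $N$ iterations is $O(N^{-\gamma(1/2+1/q)})$, with an extra logarithmic factor if $q=2$. For every compact convex $C$ with entropy exponent $q\in(0,2)$, no deterministic method has a better worst-case exponent. The method uses full knowledge of $C$, and the arithmetic cost of its geometric steps is not counted.

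**KEYWORDS** Bilevel split equilibrium problem; centroid method; metric entropy; Wills functional; oracle complexity

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 65K15; 47H05; 90C60

## 1. Introduction

Equilibrium problems give a common language for optimization, variational inequalities and fixed point theory. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$, with metric projection $\mathbf{Pj}_C$. For a bifunction $\Phi$, the problem $\mathrm{EP}(C,\Phi)$ asks for $x\in C$ such that
$$\Phi(x,y)\ge0,\qquad\forall y\in C.$$
Its solution set is written $\mathrm{Sol}(C,\Phi)$. A standard tool for solving it is Korpelevich's extragradient method [2], which was extended to bifunctions in [3].

The general system of variational inequalities (GSVI) for two operators $B_1,B_2$ is equivalent to the fixed point problem for
$$G=\mathbf{Pj}_C(\mathcal I-\mu_1B_1)\mathbf{Pj}_C(\mathcal I-\mu_2B_2);$$
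see [4]. He et al. [5] studied a strongly monotone equilibrium problem constrained by a GSVI, a monotone equilibrium problem and countably many fixed point problems. Ceng, Ghosh, Rehman and Tan [1] added a split constraint. Their monotone bilevel split equilibrium problem is $\mathrm{EP}(\Xi,\Gamma)$, where
$$\Xi=\mathrm{Fix}(G)\cap\{z\in\mathrm{Sol}(C,\Phi):\mathcal Kz\in\mathrm{Fix}(\mathcal Z)\}\cap\bigcap_{k\ge0}\mathrm{Fix}(\mathcal Z_k).\tag{1}$$
Theorem 3.1 of [1] states that an implicit subgradient extragradient method converges strongly to the solution $g^*$. It gives no estimate of the error.

Related work includes the outer approximation method of Gibali, Reich and Zalas [6], rates for Halpern iterations under Hölder error bounds [7], and extragradient methods for hierarchical problems [8,9]. To our knowledge, none of these analyses gains speed from compactness of an infinite-dimensional domain.

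Such compactness is implicit in [1], where $\Gamma$ is both $\nu$-strongly monotone and weakly continuous. Indeed, $x_n\rightharpoonup x$ in $C$ then implies
$$\nu\|x_n-x\|^2\le-\Gamma(x_n,x)-\Gamma(x,x_n)\to0,\tag{2}$$
so every bounded closed subset of $C$ is compact. This paper determines how much can be gained from that fact.

We give a method that converges strongly under weaker assumptions than those of [1]. Under a one-sided Lipschitz bound on $\Gamma$ and a source condition of order $\gamma$, entropy $O(t^{-q})$ with $q\neq2$ yields the squared error
$$O\big(N^{-\gamma(1/2+1/q)}\big)$$
after $N$ iterations. For each compact convex $C$ with entropy exponent $q\in(0,2)$, this exponent is optimal among deterministic methods.

Several ingredients come from earlier work. Centroid cuts and resisting oracles are classical [10], and our output rule is an accuracy certificate in the sense of [11]. Enlarged localization sets and log-concave density updates have been used in finite-dimensional contextual search [12–14]. Mean width serves as a potential for nested convex sets in [15], and Mourtada [16] relates the Wills functional to covering numbers and Gaussian widths. The influence of the domain on single-level optimization is a known question [17]; our claims concern the bilevel problem.

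Section 2 collects the tools. Section 3 presents the algorithms and proves convergence. Section 4 derives the rates and the lower bound, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\mathbb B$ for the closed unit ball, and $t_+=\max\{t,0\}$. Every bifunction is assumed to be real-valued on $C\times C$, zero on the diagonal, and convex and lower semicontinuous in its second argument. This convexity is also used in the subdifferential arguments of [1].

**Definition 2.1.** A bifunction $\Theta$ is

(i) *$\nu$-strongly monotone*, with $\nu>0$, if $\Theta(x,y)+\Theta(y,x)\le-\nu\|x-y\|^2$, and *monotone* if this holds with $\nu=0$;

(ii) *of Lipschitz type* with constants $c_1,c_2$ if $\Theta(x,y)+\Theta(y,z)\ge\Theta(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$.

**Definition 2.2.** A mapping $T$ is

(i) *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$;

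(ii) *$\alpha$-inverse-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$;

(iii) *asymptotically nonexpansive* if $\|T^jx-T^jy\|\le(1+\theta_j)\|x-y\|$, where $0\le\theta_j\to0$;

(iv) *$\delta$-demimetric*, with $\delta<1$, if $\langle x-Tx,x-p\rangle\ge\frac{1-\delta}2\|x-Tx\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)\ne\emptyset$.

We call $\mathcal I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. This holds for every asymptotically nonexpansive self-mapping of $C$ that has a fixed point [1, Lemma 2.12].

For a convex lower semicontinuous $\varphi:C\to\mathbb R$, let $\mathrm{prox}_\varphi x$ be the minimizer of $\varphi+\frac12\|\cdot-x\|^2$ over $C$. The point $z=\mathrm{prox}_\varphi x$ satisfies
$$\varphi(y)-\varphi(z)\ge\langle x-z,y-z\rangle,\qquad\forall y\in C.\tag{3}$$

**Lemma 2.3 ([19]).** *Let $\Gamma$ be strongly monotone and upper semicontinuous on segments in its first argument. Then $\mathrm{EP}(K,\Gamma)$ has exactly one solution for every nonempty closed convex $K\subset C$.*

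The coercivity required in [19] holds because $\Gamma(p,\cdot)$ has a continuous affine minorant, so that $\Gamma(x,p)\le-\Gamma(p,x)-\nu\|x-p\|^2\to-\infty$ as $\|x\|\to\infty$.

Let $\mathcal N(S,t)$ be the least number of closed balls of radius $t$, centred in $S$, that cover $S$. For a compact subset $S$ of a $d$-dimensional subspace $E$, the *Wills functional* and the *Gaussian width* are
$$W(S)=(2\pi)^{-d/2}\int_Ee^{-\mathrm{dist}(y,S)^2/2}\,dy,\qquad \mathrm w(S)=\mathbb E\sup_{u\in S}\langle u,\xi\rangle,$$
where $\xi$ is a standard Gaussian vector in $E$. Both are translation invariant and independent of the choice of $E$. The definition gives $W(S\cup S')\le W(S)+W(S')$.

**Lemma 2.4 ([20,21]).** *If $S$ as above is convex, then $\log W(S)\le\mathrm w(S)$. For every $S$ as above,*
$$\mathrm w(S)\le K_0\int_0^{\mathrm{diam}\,S}\sqrt{\log\mathcal N(S,t)}\,dt,$$
*where $K_0$ is an absolute constant.*

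**Lemma 2.5 ([22,23]).** *Let $Y$ have a log-concave density $\phi$ on $\mathbb R^d$.*

*(i) For every vector $a$, $\mathbb P(\langle a,Y-\mathbb EY\rangle\ge0)\ge1/e$.*

*(ii) If $d=1$, the differential entropy of $Y$ is at most $1-\log\sup\phi$.*

For an infinite-dimensional compact convex set $K$, define the *entropy exponent* and the *volume numbers* by
$$q(K)=\limsup_{t\downarrow0}\frac{\log\log\mathcal N(K,t)}{\log(1/t)},\qquad V_n(K)=\sup_{\dim E=n}\mathrm{vol}_n(\mathbf{Pj}_EK)^{1/n}.$$

**Lemma 2.6 (Milman and Pisier [24]).** *If $V_n(K)=O(n^{-\beta})$ for some $\beta>1$, then $q(K)\le1/(\beta-\frac12)$.*

The cited result concerns symmetric sets. The general case follows by applying it to $K-K$, since $V_n(K-K)\le4V_n(K)$ by the Rogers–Shephard inequality. Lemma 2.6 is used only in Theorem 4.3.

## 3. Main results

We make the following assumptions.

**(A1)** $\mathcal Z_0:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_j\}$. The mappings $\mathcal Z_k:C\to C$, $k\ge1$, are $\ell$-Lipschitz and pseudocontractive. The operator $\mathcal K:\mathcal H_1\to\mathcal H_2$ is bounded and linear, where $\mathcal H_2$ is a real Hilbert space. The mapping $\mathcal Z:\mathcal H_2\to\mathcal H_2$ is $\delta$-demimetric, and $\mathcal I-\mathcal Z$ is demiclosed at zero. The operators $B_1,B_2$ are $\alpha$- and $\chi$-inverse-strongly monotone, with $0<\mu_1\le2\alpha$ and $0<\mu_2\le2\chi$.

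**(A2)** $\Phi$ is monotone and of Lipschitz type with constants $c_1,c_2$. The set $\Xi$ in (1) is nonempty.

**(A3)** $\Gamma$ is $\nu$-strongly monotone and upper semicontinuous on segments in its first argument. Moreover, $\liminf_n\Gamma(x_n,y_n)\ge0$ for all bounded sequences in $C$ with $x_n-y_n\to0$.

The hypotheses of [1, Theorem 3.1] imply (A1)–(A3).

Put $\Psi_1=\Phi$ and
$$\Psi_2(x,y)=\langle x-Gx,y-x\rangle,\qquad\Psi_{k+2}(x,y)=\langle x-\mathcal Z_kx,y-x\rangle\quad(k\ge1).$$
The mapping $G$ is nonexpansive [4]. Hence every $\Psi_k$ is monotone and of Lipschitz type with both constants equal to $c=\max\{c_1,c_2,1,(1+\ell)/2\}$. Also $\mathrm{Sol}(C,\Psi_2)=\mathrm{Fix}(G)$ and $\mathrm{Sol}(C,\Psi_{k+2})=\mathrm{Fix}(\mathcal Z_k)$.

Let $\tau=1/(4c)$ and $J_kx=\mathrm{prox}_{\tau\Psi_k(x,\cdot)}x$. We measure infeasibility by
$$\mathcal R(x)=\max\Big\{\|x-\mathcal Z_0x\|,\ \|(\mathcal I-\mathcal Z)\mathcal Kx\|,\ \sup_{k\ge1}\min\{2^{-k},\|x-J_kx\|\}\Big\}.$$

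Given a bounded set $D\subset C$, a point $x\in D$ and $\varepsilon>0$, form the following finite list of pairs $(v,\sigma)$.

- **(T1)** For each $k\ge1$ with $2^{-k}>\varepsilon$, take $v=\mathrm{prox}_{\tau\Psi_k(J_kx,\cdot)}x$ and $\sigma=\frac12\|x-J_kx\|^2$.
- **(T2)** If $w=(\mathcal I-\mathcal Z)\mathcal Kx\ne0$, take $v=x-\frac{(1-\delta)\|w\|^2}{2\|\mathcal K^*w\|^2}\mathcal K^*w$ and $\sigma=\|x-v\|^2$.
- **(T3)** Choose $j\ge1$ such that $\theta_i(2+\theta_i)(\mathrm{diam}\,D)^2\le2\varepsilon^2$ for $i=j,j+1$. For these two indices, take $v=\frac12(x+\mathcal Z_0^ix)$ and $\sigma=\frac14\|x-\mathcal Z_0^ix\|^2-\varepsilon^2$.

A pair *rejects* $x$ if $\sigma\ge64\varepsilon^2$.

**Lemma 3.1.** *Assume (A1)–(A2), and put $c_0=\max\{17(2+\theta_1),\,16\|\mathcal K\|/(1-\delta)\}$.*

*(i) If $(v,\sigma)$ rejects $x$, then $v\ne x$, and $a=(x-v)/\|x-v\|$ satisfies $\langle a,x-p\rangle\ge8\varepsilon$ for all $p\in\Xi\cap D$.*

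*(ii) If no pair rejects $x$, then $\mathcal R(x)\le c_0\varepsilon$.*

*(iii) If $x_n\in C$, $x_n\rightharpoonup z$ and $\mathcal R(x_n)\to0$, then $z\in\Xi$.*

*(iv) The set $\Xi$ equals $\{x\in C:\mathcal R(x)=0\}$ and is closed and convex.*

**Proof.** We first show that every pair satisfies
$$\|v-p\|^2\le\|x-p\|^2-\sigma,\qquad\forall p\in\Xi\cap D.\tag{4}$$

For (T1), write $y=J_kx$, and let $p\in C$ be any point with $\Psi_k(y,p)\le0$. By monotonicity, this includes all of $\mathrm{Sol}(C,\Psi_k)$. By (3),
$$\tau[\Psi_k(x,v)-\Psi_k(x,y)]\ge\langle x-y,v-y\rangle,\qquad\tau[\Psi_k(y,p)-\Psi_k(y,v)]\ge\langle x-v,p-v\rangle.$$
Add these inequalities, multiply by two and use the Lipschitz-type condition. The result is
$$\tfrac12\big(\|x-y\|^2+\|y-v\|^2\big)\ge\|x-y\|^2+\|y-v\|^2+\|v-p\|^2-\|x-p\|^2,$$
which gives the inequality in (4).

For (T2), every $p\in\Xi$ satisfies $\langle\mathcal K^*w,x-p\rangle\ge\frac{1-\delta}2\|w\|^2$. Thus $\mathcal K^*w\ne0$ and $\langle x-v,x-p\rangle\ge\|x-v\|^2$, which is (4).

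For (T3), combine $\|\mathcal Z_0^ix-p\|^2\le\|x-p\|^2+2\varepsilon^2$ with the parallelogram law.

(i) In (T2) and (T3), $\sigma>0$ plainly forces $v\ne x$. In (T1) it does so because the inequality in (4) holds on the nonempty set $\Xi$. Now (4) gives
$$2\langle x-v,x-p\rangle\ge\|x-v\|^2+\sigma\ge2\sqrt\sigma\,\|x-v\|.$$

(ii) We have $\|x-J_kx\|\le12\varepsilon$ whenever $2^{-k}>\varepsilon$, and $\|w\|\le16\|\mathcal K\|\varepsilon/(1-\delta)$. Also $\|x-\mathcal Z_0^ix\|\le17\varepsilon$ for $i=j,j+1$. Therefore
$$\|x-\mathcal Z_0x\|\le\|x-\mathcal Z_0^{j+1}x\|+(1+\theta_1)\|\mathcal Z_0^jx-x\|\le17(2+\theta_1)\varepsilon.$$

(iii) Demiclosedness gives $\mathcal Z_0z=z$ and $\mathcal Kz\in\mathrm{Fix}(\mathcal Z)$. Fix $k$ and put $y_n=J_kx_n$, so that $x_n-y_n\to0$. Let $y\in C$ and $t\in(0,1]$. Apply convexity, the Lipschitz-type condition and (3) at the point $y_n+t(y-y_n)$:
$$t\Psi_k(y_n,y)\ge\frac t\tau\langle x_n-y_n,y-y_n\rangle-c\|x_n-y_n\|^2-ct^2\|y-y_n\|^2.$$
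Divide by $t$, let $n\to\infty$, and then let $t\downarrow0$. This gives $\liminf_n\Psi_k(y_n,y)\ge0$. By monotonicity and weak lower semicontinuity, $\Psi_k(y,z)\le0$ for all $y\in C$.

The estimate for (T1) therefore applies with $x=p=z$, and yields $J_kz=z$. By (3), $z\in\mathrm{Sol}(C,\Psi_k)$.

(iv) The residual vanishes on $\Xi$, so (iii) gives the equality and closedness. Let $x\in D=[p,p']$ with $p,p'\in\Xi$. By (i), no pair can reject $x$, whatever the value of $\varepsilon$. Hence $\mathcal R(x)=0$ by (ii). ∎

For a closed convex $D\subset C$ that meets $\Xi$, let $g_D$ solve $\mathrm{EP}(\Xi\cap D,\Gamma)$, and put
$$\Lambda_D(t)=\sup\Big\{-\Gamma(g_D,x)-\frac\nu2\|x-g_D\|^2:\ x\in D,\ \mathcal R(x)\le t\Big\}.$$
Write $g^*=g_C$ and $\Lambda=\Lambda_C$. If $g^*\in D$, then $g_D=g^*$ and $\Lambda_D\le\Lambda$.

The function under the supremum is weakly upper semicontinuous and bounded above. It tends to $-\infty$ as $\|x\|\to\infty$, is nonpositive on $\Xi\cap D$, and vanishes at $g_D$. Lemma 3.1(iii) therefore gives
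$$0\le\Lambda_D(t)\le\sup\Lambda_D<\infty,\qquad\lim_{t\downarrow0}\Lambda_D(t)=0.\tag{5}$$

Two further conditions are needed only for explicit rates.

**(L)** For each bounded $D\subset C$ there is $L_D$ such that $\Gamma(x,y)\ge-L_D\|x-y\|$ for all $x\in D$, $y\in C$.

**(S$_\gamma$)** $\Lambda(t)=O(t^\gamma)$ as $t\downarrow0$, where $0<\gamma\le1$.

**Remark 3.1.** Condition (S$_\gamma$) is a variational source condition of the kind introduced in [18]. It holds if, on bounded subsets of $C$, the function $\Gamma(g^*,\cdot)$ is Lipschitz and $\mathrm{dist}(x,\Xi)=O(\mathcal R(x)^\gamma)$. Indeed, $-\Gamma(g^*,x)\le\Gamma(g^*,\mathbf{Pj}_\Xi x)-\Gamma(g^*,x)$.

We now define the quantity that sets the accuracy of the method. Let $D$ be nonempty and bounded. A triple consisting of $\varepsilon>0$, a convex polytope $P\subset\mathcal H_1$ and $r\ge0$ is *$N$-admissible for $D$* if
$$D\subset P+r\mathbb B,\qquad\log W(P/\varepsilon)+\frac{r^2}{2\varepsilon^2}<\frac N5.\tag{6}$$
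Put
$$\kappa_N(D)=e^{-N}+\inf\{\varepsilon:(\varepsilon,P,r)\text{ is $N$-admissible for }D\}.$$
Taking $P$ to be a point of $D$ shows that
$$\kappa_N(D)\le e^{-N}+2\,\mathrm{diam}(D)/\sqrt N.\tag{7}$$

---

**Algorithm 1**

**Initialization:** Take a nonempty bounded closed convex $D\subset C$ and an integer $N\ge1$. Choose an $N$-admissible triple with $\varepsilon\le\kappa_N(D)$. Set $I=\emptyset$.

**Iterative Steps:** For $i=1,\dots,N$, determine $a_i$ as follows.

**Step 1.** On $E_i=\mathrm{span}(P\cup\{a_1,\dots,a_{i-1}\})$, let $y_i$ be the mean of the probability density proportional to
$$\pi_i(y)=\exp\Big(-\frac{\mathrm{dist}(y,P)^2}{2\varepsilon^2}-\sum_{l<i}\Big(2+\frac{\langle a_l,y-y_l\rangle}{\varepsilon}\Big)_+\Big).$$
Set $x_i=\mathbf{Pj}_Dy_i$.

**Step 2.** If $\|y_i-x_i\|\ge4\varepsilon$, set $a_i=(y_i-x_i)/\|y_i-x_i\|$ and go to the next iteration.

**Step 3.** If a pair from (T1)–(T3) rejects $x_i$, take $a_i$ from Lemma 3.1(i) and go to the next iteration.

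**Step 4.** Add $i$ to $I$ and set
$$z_i=\mathrm{prox}_{\varepsilon\Gamma(x_i,\cdot)}x_i,\qquad u_i=\frac{x_i-z_i}\varepsilon,\qquad a_i=\frac{u_i}{1+\|u_i\|}.$$

**Output:** Choose $\lambda_1,\dots,\lambda_N\ge0$ with sum one such that
$$\sum_{i=1}^N\lambda_i\langle a_i,y_i-p\rangle\le3\varepsilon,\qquad\forall p\in D.\tag{8}$$
If $\sum_{i\in I}\lambda_i=0$, report failure. Otherwise let $(\omega_i)_{i\in I}$ be the probability vector proportional to $\lambda_i/(1+\|u_i\|)$, and return
$$f=\sum_{i\in I}\omega_ix_i,\qquad\eta=20\varepsilon-\sum_{i\in I}\omega_i\Gamma(x_i,z_i).$$

---

Our first main result estimates the error of a single run.

**Theorem 3.2.** *Under (A1)–(A3), Algorithm 1 is well defined. If $\Xi\cap D\ne\emptyset$, it does not report failure, and the following assertions hold.*

*(i) The point $f$ is a convex combination of points with residual at most $c_0\kappa_N(D)$, and $\Gamma(p,f)\le\eta$ for all $p\in\Xi\cap D$.*

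*(ii) $\frac\nu2\|f-g_D\|^2\le\eta+\Lambda_D(c_0\kappa_N(D))$.*

*(iii) For fixed $D$, $\eta\to0$ as $N\to\infty$. Under (L), $\eta\le(20+L_D^2)\kappa_N(D)$.*

**Proof.** The argument has four parts.

**Claim 1.** *No $p\in D$ satisfies $\langle a_i,y_i-p\rangle\ge3\varepsilon$ for all $i\le N$. Consequently, weights satisfying (8) exist.*

This claim uses only Step 1, (6) and $\|a_i\|\le1$, so we may rescale to $\varepsilon=1$. Suppose that such a point $p$ exists, and write $p=u+v$ with $u\in P$ and $\|v\|\le r$. Let $E=\mathrm{span}(P\cup\{a_1,\dots,a_N,p\})$ and $d=\dim E$.

On $E$, the function $\pi_i$ is the product of its restriction to $E_i$ and a centred Gaussian factor on $E\cap E_i^\perp$. Hence $y_i$ is also the mean of the log-concave density on $E$ proportional to $\pi_i$. Put
$$M_i=(2\pi)^{-d/2}\int_E\pi_i(y)\,dy,\qquad1\le i\le N+1.$$
Then $M_1=W(P)$.

We have $\pi_{i+1}\le\pi_i$ everywhere, and $\pi_{i+1}\le e^{-2}\pi_i$ where $\langle a_i,y-y_i\rangle\ge0$. By Lemma 2.5(i),
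$$\frac{M_{i+1}}{M_i}\le1-\frac{1-e^{-2}}e<e^{-3/10}.$$
Thus
$$\log M_{N+1}\le\log W(P)-\frac{3N}{10}.\tag{9}$$

For a lower bound, use $\mathrm{dist}(y,P)\le\|y-u\|$ and substitute $y=p+\xi$. With $\xi$ standard Gaussian in $E$,
$$M_{N+1}\ge\mathbb E\exp\Big(-\langle\xi,v\rangle-\frac{\|v\|^2}2-\sum_{i=1}^N(\langle a_i,\xi\rangle-1)_+\Big).$$
A standard normal variable $\zeta$ satisfies $\mathbb E(\zeta-1)_+=0.0833\ldots<1/10$. Since $\|a_i\|\le1$, Jensen's inequality gives
$$\log M_{N+1}\ge-\frac{r^2}2-\frac N{10}.\tag{10}$$
Inequalities (9) and (10) contradict (6).

It follows that $\sup_{p\in D}\min_i\langle a_i,y_i-p\rangle\le3\varepsilon$. The minimax theorem, applied to $D$ and the probability simplex, gives (8).

**Claim 2.** *If $p\in\Xi\cap D$, then the algorithm does not fail, and*
$$-\sum_{i\in I}\omega_i\Gamma(x_i,p)\le\eta.\tag{11}$$

For $i\notin I$ we have $\langle a_i,y_i-p\rangle\ge4\varepsilon$. In Step 2 this follows from the projection inequality. In Step 3 it follows from Lemma 3.1(i) and $\|y_i-x_i\|<4\varepsilon$.

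Put $s=\sum_{i\in I}\lambda_i$. By (8),
$$\sum_{i\in I}\lambda_i\langle a_i,y_i-p\rangle\le3\varepsilon-4\varepsilon(1-s)\le3\varepsilon s.$$
The first inequality excludes $s=0$. Replacing $y_i$ by $x_i$ adds at most $4\varepsilon s$, so
$$\sum_{i\in I}\omega_i\langle u_i,x_i-p\rangle\le7\varepsilon\sum_{i\in I}\omega_i(1+\|u_i\|).$$
On the other hand, (3) gives
$$-\Gamma(x_i,p)\le-\Gamma(x_i,z_i)+\langle u_i,x_i-p\rangle-\varepsilon\|u_i\|^2.$$
Average this inequality with the weights $\omega_i$ and use $7+7t-t^2<20$ to obtain (11).

**Claim 3.** *Assertions (i) and (ii) hold.*

For $i\in I$, Lemma 3.1(ii) gives $\mathcal R(x_i)\le c_0\varepsilon$. Convexity, monotonicity and (11) give
$$\Gamma(p,f)\le\sum_{i\in I}\omega_i\Gamma(p,x_i)\le\eta.$$
Furthermore,
$$-\Gamma(x_i,g_D)\ge\Gamma(g_D,x_i)+\nu\|x_i-g_D\|^2\ge\frac\nu2\|x_i-g_D\|^2-\Lambda_D(c_0\varepsilon).$$
Assertion (ii) follows from (11) with $p=g_D$ and convexity of the squared norm.

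**Claim 4.** *Assertion (iii) holds.*

For $x\in D$ and $z=\mathrm{prox}_{\varepsilon\Gamma(x,\cdot)}x$, inequality (3) gives
$$\|x-z\|^2\le-\varepsilon\Gamma(x,z).\tag{12}$$
Under (L), it follows that $\|x-z\|\le\varepsilon L_D$ and $-\Gamma(x,z)\le\varepsilon L_D^2$.

In general, take any $x_n\in D$ and $\varepsilon_n\to0$, with corresponding points $z_n$. Suppose that $\|z_n-x_n\|\ge b>0$ along a subsequence. For large $n$ in it, let $z_n'\in[x_n,z_n]$ have distance $\varepsilon_n$ from $x_n$. By convexity and (12), $\Gamma(x_n,z_n')\le-b$, contrary to (A3).

Thus $z_n-x_n\to0$, and (A3) and (12) give $\Gamma(x_n,z_n)\to0$. So $\Gamma(x,z)\to0$ uniformly in $x\in D$ as $\varepsilon\to0$. Together with (7), this proves the claim. ∎

If $C$ is bounded, one can take $D=C$. The next algorithm needs no bound on $C$ or on $g^*$.

---

**Algorithm 2**

**Initialization:** Choose $f_0\in C$ and set $R_1=1$.

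**Iterative Steps:** For $m=1,2,\dots$, proceed as follows.

**Step 1.** Run Algorithm 1 with $D=C\cap(f_0+R_m\mathbb B)$ and $N=2^m$.

**Step 2.** If it fails, set $f_m=f_{m-1}$ and $R_{m+1}=2R_m$.

**Step 3.** Otherwise, let $(f_m,\eta_m)$ be its output. Set $R_{m+1}=2R_m$ if both $\eta_m\le1$ and $\|f_m-f_0\|>R_m/2$. In all other cases set $R_{m+1}=R_m$.

---

**Theorem 3.3.** *Under (A1)–(A3), the sequence $\{f_m\}$ of Algorithm 2 converges strongly to $g^*$. The set $D$ in Step 1 is eventually constant and contains $g^*$. If (L) and (S$_\gamma$) also hold, then, for this set $D$,*
$$\|f_m-g^*\|^2=O\big(\kappa_N(D)^\gamma\big),\qquad N=2^m.$$
*Computing $f_m$ takes fewer than $2N$ iterations of Algorithm 1 in total.*

**Proof.** Suppose that $R_m\ge\|g^*-f_0\|$. Then stage $m$ does not fail. If also $\eta_m\le1$, Theorem 3.2(ii) gives
$$\|f_m-g^*\|^2\le\frac2\nu(1+\sup\Lambda).$$
This bound is independent of $m$, so a sufficiently large radius is never doubled. Hence $R_m=R$ for all large $m$. Let $D$ be the corresponding set.

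No late stage fails. Each one therefore produces a point of $D$ with residual at most $c_0\kappa_{2^m}(D)$. By (7), weak compactness and Lemma 3.1(iii), $\Xi\cap D\ne\emptyset$. Theorem 3.2 and (5) now give $\eta_m\to0$ and $f_m\to g_D$.

Since the radius is not doubled again, $\|g_D-f_0\|\le R/2$. For $p\in\Xi$ and small $t>0$, the point $g_D+t(p-g_D)$ therefore belongs to $\Xi\cap D$. Thus
$$0\le\Gamma(g_D,g_D+t(p-g_D))\le t\,\Gamma(g_D,p).$$
Hence $g_D=g^*$. The rate follows from Theorem 3.2(ii)–(iii). ∎

These results improve [1, Theorem 3.1] in three respects.

(i) Strong convergence comes with an error estimate.

(ii) We do not assume weak continuity of either bifunction, the conditions $(\Gamma_2)$ and $(\Gamma_3)$ of [1], or convergence of $\{\mathcal Z_k\}$. We also drop $\sum_j\theta_j<\infty$ and the condition $\mathcal Z_0^nf_n-\mathcal Z_0^{n+1}f_n\to0$ on the iterates.

(iii) Convergence holds for every nonempty closed convex $C$, whereas (2) restricts [1] to sets whose bounded parts are relatively compact.

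## 4. Applicability and optimality

An iteration of Algorithm 1 evaluates each of $\mathcal Z$, $\mathcal K$ and $\mathcal K^*$ at most once. It uses at most one proximal step for $\Gamma$, at most $(\log_2(1/\varepsilon))_+$ extragradient steps, and the two powers of $\mathcal Z_0$ in (T3).

The constants $c_1,c_2,\ell,\delta,\theta_j$ must be known, but $\nu$, $L_D$ and $\gamma$ need not be. Choosing $P$, computing the centroids and solving (8) require knowledge of $C$, but no further evaluations of the other data. We do not bound the arithmetic cost of these operations.

**Theorem 4.1.** *Let $D$ be a nonempty compact convex set.*

*(i) $\kappa_N(D)=o(N^{-1/2})$.*

*(ii) If $\log\mathcal N(D,t)=O(t^{-q})$ as $t\downarrow0$, where $q>0$, then*
$$\kappa_N(D)=\begin{cases}O(N^{-1/2-1/q}),&q\ne2,\\ O(N^{-1}\log N),&q=2.\end{cases}$$

*(iii) If $D$ has finite dimension $d\ge1$, then $\kappa_N(D)=O(e^{-N/(5d)})$.*

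**Proof.** (i) Given $r>0$, choose a polytope $P$ with $D\subset P+r\mathbb B$, and put $\varepsilon=2r/\sqrt N$. By Lemma 2.4, the sum in (6) is at most $\mathrm w(P)\sqrt N/(2r)+N/8$. This is less than $N/5$ for large $N$, and $r$ is arbitrary.

(ii) For small $\varepsilon$, put $r=\varepsilon^{2/(2+q)}$, so that
$$r^{-q}=\frac{r^2}{\varepsilon^2}=\frac{r^{1-q/2}}\varepsilon=\varepsilon^{-2q/(2+q)}.\tag{13}$$
Let $T\subset D$ be an $r$-net of minimum size, and let $P=\mathrm{conv}\,T$. We use the inequality $\mathcal N(S,t)\le\mathcal N(D,t/2)$ for $S\subset D$.

Suppose first that $q<2$. The sets $P\cap(u+r\mathbb B)$, $u\in T$, cover $P$. By Lemma 2.4, each has Gaussian width
$$O\Big(\int_0^{2r}t^{-q/2}\,dt\Big)=O(r^{1-q/2}).$$
Subadditivity of $W$ gives $\log W(P/\varepsilon)\le\log|T|+O(r^{1-q/2}/\varepsilon)$.

If $q\ge2$, Lemma 2.4 gives
$$\mathrm w(P)=\mathrm w(T)=O\Big(1+r\sqrt{\log|T|}+\int_r^1t^{-q/2}\,dt\Big).$$
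This is $O(r^{1-q/2})$ for $q>2$ and $O(\log(1/r))$ for $q=2$. Also $\log W(P/\varepsilon)\le\mathrm w(P)/\varepsilon$.

By (13), the sum in (6) is $O(\varepsilon^{-2q/(2+q)})$ if $q\ne2$, and $O(\varepsilon^{-1}\log(1/\varepsilon))$ if $q=2$. Solving for $\varepsilon$ proves (ii).

(iii) Take $r=0$, and let $P\supset D$ be a $d$-dimensional cube of side $\Delta=\mathrm{diam}\,D$. Then $W(P/\varepsilon)=(1+\Delta/(\varepsilon\sqrt{2\pi}))^d$. ∎

Part (iii) recovers the classical order of the centre-of-gravity method [10]. Part (i) applies whenever the hypotheses of [1] hold, by (2). Part (ii) and Theorem 3.3 give the rate announced in the introduction.

For the lower bound, a small subclass of problems suffices. Fix a compact convex $C$ and $\gamma\in(0,1]$. Let $\mathcal P(C,\gamma)$ consist of the problems satisfying (A1)–(A3) with
$$\mathcal H_2=\mathcal H_1,\quad\mathcal K=\mathcal I,\quad\Phi=0,\quad B_1=B_2=0,\quad\mathcal Z_k=\mathbf{Pj}_C\ \ (k\ge0),\quad\delta=-1,$$
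$$\Gamma(x,y)=\langle x-h,y-x\rangle\ \text{ for some }h\in C,\qquad\Lambda(t)\le t^\gamma\ \text{ for all }t>0.$$
Here $\nu=1$, $\theta_j=0$ and $\mathcal R(x)=\|x-\mathcal Zx\|$. These data also satisfy all the assumptions of [1].

A *deterministic method with $n$ evaluations* knows $C$, $\gamma$ and $h$. It evaluates $\mathcal Z$ at no more than $n$ adaptively chosen points of $\mathcal H_1$ and returns a point $f$. Define
$$\mathcal E_n(C,\gamma)=\inf_{\text{methods}}\ \sup_{\mathcal P(C,\gamma)}\|f-g^*\|^2.$$
Theorem 3.2 with $D=C$ gives
$$\mathcal E_n(C,\gamma)\le2(34\kappa_n(C))^\gamma+2\big(20+(\mathrm{diam}\,C)^2\big)\kappa_n(C).\tag{14}$$

**Theorem 4.2.** *Let $C$ be an infinite-dimensional compact convex set. Let $\gamma\in(0,1]$ and $\beta>0$ satisfy $\beta\gamma q(C)<2$. For every sufficiently large $n$ such that $V_{n+1}(C)\ge(n+1)^{-\beta}$,*
$$\mathcal E_n(C,\gamma)\ge\frac1{400}(n+1)^{-\beta\gamma}.$$

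**Proof.** Put $\varepsilon=(n+1)^{-\beta}/100$ and $\rho=\varepsilon^{\gamma/2}\le1$. Let $b$ be the midpoint of a fixed nondegenerate segment in $C$, and let $u$ be its unit direction. For large $n$ we have $b\pm\rho u\in C$.

**Claim 1.** *There are $h\in C$, a compact convex set $K$ and an $n$-dimensional subspace $E\perp u$ such that $\mathrm{vol}_n(\mathbf{Pj}_EK)>(44\varepsilon)^n$ and*
$$y\pm\tfrac\rho2u\in C\cap(h+\rho\mathbb B),\qquad\forall y\in K.$$

Since $\beta\gamma q(C)<2$, we have $\log\mathcal N(C,\rho)=o(n)$. Hence, for large $n$,
$$V_{n+1}(C)^{n+1}\ge(100\varepsilon)^{n+1}>2\rho\,\mathcal N(C,\rho)(88\varepsilon)^n.$$
There are therefore an $(n+1)$-dimensional subspace $F$ and a point $b'\in C$ such that $K'=C\cap(b'+\rho\mathbb B)$ satisfies
$$\mathrm{vol}_{n+1}(\mathbf{Pj}_FK')>2\rho(88\varepsilon)^n.$$
Choose an $n$-dimensional subspace $E\subset F\cap u^\perp$. As $\mathrm{diam}\,K'\le2\rho$, Fubini's theorem gives $\mathrm{vol}_n(\mathbf{Pj}_EK')>(88\varepsilon)^n$. Take $K=(K'+b)/2$ and $h=(b'+b)/2$.

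**Claim 2.** *Let $S\subset E$ be a convex body of volume greater than $(11\varepsilon)^n$, and let $x\in\mathcal H_1$. For some unit vector $a\in E$, the set $\{y\in S:\langle a,x-y\rangle\ge\varepsilon\}$ has at least a quarter of the volume of $S$.*

Let $Y$ be uniformly distributed on $S$, and fix an orthonormal basis $(e_j)$ of $E$. Suppose that $\mathbb P(|\langle e_j,Y-x\rangle|<\varepsilon)>1/2$ for every $j$. Then each coordinate of $Y$ has a log-concave density with supremum at least $1/(4\varepsilon)$. Subadditivity of entropy and Lemma 2.5(ii) give
$$\log\mathrm{vol}_n(S)\le n\log(4e\varepsilon)<n\log(11\varepsilon),$$
a contradiction. Thus one of the vectors $\pm e_j$ has the required property.

**Claim 3.** *Every method has squared error at least $\rho^2/4$ on some problem in $\mathcal P(C,\gamma)$.*

Give the method the point $h$, and start with $S=\mathbf{Pj}_EK$. At a new query $x_i$, choose $a_i$ by Claim 2, answer $x_i-\varepsilon a_i$, and replace $S$ by the corresponding subset. A repeated query receives its earlier answer. During $n$ queries the volume stays above $4^{-n}(44\varepsilon)^n=(11\varepsilon)^n$, so Claim 2 always applies.

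At the end, choose $y\in K$ with $\mathbf{Pj}_Ey\in S$, and put $g_\pm=y\pm\frac\rho2u$. Since $a_i\in E$ and $E\perp u$,
$$\langle a_i,x_i-g_\pm\rangle\ge\varepsilon\quad\text{for every query }x_i.\tag{15}$$

For either choice $g\in\{g_+,g_-\}$, define $\mathcal Zx_i=x_i-\varepsilon a_i$ at the queries and $\mathcal Zx=g$ elsewhere. By (15), $\mathrm{Fix}(\mathcal Z)=\{g\}$ and $\mathcal Z$ is $(-1)$-demimetric. If $\|x-\mathcal Zx\|<\varepsilon$, then $\|x-\mathcal Zx\|=\|x-g\|$. Hence $\mathcal I-\mathcal Z$ is demiclosed at zero, and $g^*=g$.

It remains to check the source condition. Since $\|h-g\|\le\rho\le1$,
$$-\Gamma(g,x)-\tfrac12\|x-g\|^2\le\min\{\rho^2/2,\ \|x-g\|\}.$$
At a query, the right side is at most $\varepsilon^\gamma=\mathcal R(x)^\gamma$. Elsewhere it is at most $\|x-g\|^\gamma=\mathcal R(x)^\gamma$. So both problems belong to $\mathcal P(C,\gamma)$.

The method returns the same point on both problems, while $\|g_+-g_-\|=\rho$. On one of them the squared error is at least $\rho^2/4=\varepsilon^\gamma/4$. This proves the claim and the theorem. ∎

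The two bounds determine the optimal exponent for each individual domain with $0<q(C)<2$.

**Theorem 4.3.** *Let $C$ be any compact convex set with entropy exponent $q=q(C)\in(0,2)$, and let $\gamma\in(0,1]$. Then*
$$\limsup_{n\to\infty}\frac{\log\mathcal E_n(C,\gamma)}{\log n}=-\gamma\Big(\frac12+\frac1q\Big).$$
*Algorithm 1 with $D=C$ attains this exponent for all such $\gamma$ simultaneously.*

**Proof.** For the upper bound, apply (14) and Theorem 4.1(ii) with exponents decreasing to $q$.

For the lower bound, take $\beta$ with $\frac12+\frac1q<\beta<\frac2q$. This interval is nonempty because $q<2$, and $\beta>1$. By Lemma 2.6, $V_n(C)$ is not $O(n^{-\beta})$. Theorem 4.2 therefore applies for infinitely many $n$, so the limit superior is at least $-\beta\gamma$. Let $\beta$ decrease to $\frac12+\frac1q$. ∎

## 5. Illustration

In the first two examples the bounds agree up to constant factors, and Lemma 2.6 is not needed.

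**Example 5.1.** Let $C\subset L^2(0,1)$ consist of the nondecreasing functions with values in $[0,1]$. Then $\log\mathcal N(C,t)=O(1/t)$ [25, Theorem 2.7.5].

The projection of $C$ onto the step functions on $n$ equal intervals is a simplex of volume $n^{-n/2}/n!$. Hence $V_n(C)\ge n^{-3/2}$. By (14) and Theorems 4.1 and 4.2,
$$\mathcal E_n(C,\gamma)\asymp n^{-3\gamma/2},\qquad0<\gamma\le1.$$

This rate is not explained by linear discretization. The set $C-C$ contains $2n$ orthogonal vectors of norm $(2n)^{-1/2}$. By Bessel's inequality, every $n$-dimensional subspace is therefore at distance at least $1/(4\sqrt n)$ from some point of $C$, whereas $\kappa_n(C)=O(n^{-3/2})$.

**Example 5.2.** Let $q>0$ and $C=\{x\in\ell^2:\sum_jj^{2/q}x_j^2\le1\}$. Then $\log\mathcal N(C,t)=O(t^{-q})$ [26, Section 1.3]. The set contains an $n$-dimensional cube of side $2n^{-1/2-1/q}$. Consequently,
$$\mathcal E_n(C,\gamma)\asymp n^{-\gamma(1/2+1/q)}$$
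whenever $q\ne2$, $0<\gamma\le1$ and $\gamma(q+2)<4$.

**Example 5.3.** Take $C=[-1,1]$, $\mathcal K=\mathcal I$, $\mathcal Z=0$, $\delta=0$ and $\Gamma(x,y)=(x-1)(y-x)$, with the other constraints trivial. Then $g^*=0$, and (L) and (S$_1$) hold.

Started at $f_1=1$, Algorithm 1 of [1] produces $d_n\in[0,1]$ and
$$f_{n+1}=\mathbf{Pj}_C\big(d_n+\sigma_n(1-d_n)\big)\ge\min\{1,\sigma_n\}.$$
Since [1] requires $\sum_n\sigma_n=\infty$, its errors are not summable. The error of our Algorithm 1 decays geometrically in $N$, by Theorems 3.2 and 4.1(iii).

## 6. Conclusions

The bilevel split equilibrium problem of [1] admits a strongly convergent centroid method under (A1)–(A3). Under (L) and (S$_\gamma$), the metric entropy of the domain gives an explicit rate. For every compact convex domain with entropy exponent $q\in(0,2)$, the optimal deterministic exponent of the worst-case squared error is $\gamma(1/2+1/q)$.

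We have not determined the optimal exponent for every domain with $q\ge2$, or whether the logarithm at $q=2$ is necessary. The lower bound does not cover randomized methods. It also remains open whether these rates can be attained with inexpensive iterations.
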